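# Tight Best-Iterate Rates in Potential Games via Regularized Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Potential Mirror Descent (OPMD) learns KL-regularized equilibria of contextual $\alpha$-potential games from $n$ logged samples. Its existing analysis has optimization error $\widetilde{\mathcal O}(1/\sqrt T)$, and so asks for $T\ge n^2$ iterations to preserve the fast $1/n$ statistical rate. We determine how far this can be improved when the number of players $m$ and the regularization parameter $\eta$ are fixed. For $\eta\ge1$ and a small constant step size, selecting the best iterate separately in each context gives optimization error $\mathcal O((\log T)^{130\eta^2m}/T^2)$, uniformly over action sets and reference policies. Hence $\widetilde{\mathcal O}(\sqrt n)$ iterations suffice. Conversely, for $\eta\ge17$ and large $T$, we construct exact potential games in which each of the first $T$ iterates has Nash gap at least $(\log T)^{\eta^2m/1300}/T^2$, for every step-size schedule shared by the players. In this regime the worst-case best-iterate gap in exact potential games is therefore $(\log T)^{\Theta(\eta^2m)}/T^2$. Context-wise selection is necessary: a common index can leave a gap of order $1/T$.

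## 1 Introduction

Nash equilibria are hard to compute in general, but potential games offer a way out: a single function records the incentives of all players, and independent learners climb it. The $\alpha$-potential framework allows this function to be wrong by a bounded amount (Guo et al., 2023).

Chen and Zhang (2026) study such games offline, with KL regularization toward a reference policy. They show that an exact equilibrium of the estimated game has Nash gap $\widetilde{\mathcal O}(1/n)$. Their decentralized algorithm, OPMD, returns a uniformly random one of $T$ mirror descent iterates, and its guarantee has an optimization term of order $1/\sqrt T$. Statistical accuracy is then reached at $T=n^2$.

How many iterations does OPMD really need? Near an equilibrium the regularized gap behaves like a squared gradient norm, which suggests a rate of $1/T$. For general smooth nonconvex functions of unrestricted dimension, that rate cannot be improved (Carmon et al., 2020). Since a game may have arbitrarily many actions, one might expect the same barrier here.

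We show that the best iterate breaks this barrier. Bounded rewards leave the regularized potential only $\mathcal O(\eta^2m)$ nearly flat directions at any near-equilibrium, however many actions there are, and the potential is analytic along those directions. This limits how long the dynamics can move slowly. A construction resembling a gear train, with $\Omega(\eta^2m)$ gears, shows that the limit is attained. Our contributions are as follows.

- **An inverse-square upper bound.** For $\eta\ge1$ and step size $\gamma\le1/(2\sqrt m)$, OPMD with context-wise selection has optimization error $C_{\eta,m}(\log T)^{130\eta^2m}/(\gamma T)^2$ (Theorem 4.1). The estimated game need not be a potential game.
- **A matching lower bound.** For $\eta\ge17$ and large $T$, no shared step-size schedule or selection rule improves the power $T^{-2}$, or the order $\eta^2m$ of the logarithmic exponent (Theorem 5.1).
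- **The cost of a common index.** For $\eta\ge6$, any rule that returns the same iterate in all contexts can have gap $1/(60\eta T)$, already with two players and two actions (Theorem 5.3).

The constant $C_{\eta,m}$ given by our proof is very large, so the upper bound describes high accuracy at fixed $\eta$ and $m$. The lower bounds concern the iterates of OPMD, not arbitrary algorithms.

## 2 Related Work

**Potential Games.** With a uniform reference, OPMD is the entropy-regularized independent natural policy gradient method of Cen, Chen and Chi (2022). They bound its average gap in exact potential games by $\mathcal O(1/\sqrt T)$, with constants polynomial in $\eta$ and $m$, and ask whether the dependence on accuracy can be tightened. For the best iterate at fixed $\eta\ge17$ and $m$, Corollary 5.2 answers this: the complexity falls from $\varepsilon^{-2}$ to $\varepsilon^{-1/2}$ up to logarithms, and no further if the reference is arbitrary. Our Lemma A.1 builds on their ascent inequality and residual recursion. Sun et al. (2024) prove linear convergence under sufficiently strong regularization. Without regularization, Anagnostides et al. (2026) prove exponential lower bounds for multiplicative weights. The study of dynamics near potential games goes back to Candogan et al. (2013).

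**Gradient Trajectories.** Bounded gradient trajectories of a definable function have bounded length (Kurdyka, 1998). Josz (2023) obtains an $o(1/T)$ rate for the smallest gradient norm of gradient descent on such a function. The constants in these results depend on the function, and the explicit bounds for polynomials of D'Acunto and Kurdyka (2006) are exponential in the dimension. Neither gives a rate uniform over games.

We prove a quantitative Sard theorem, in the sense of Yomdin (1983), whose constants do not depend on the number of actions. Its polynomial step adapts the argument of D'Acunto and Kurdyka. Its low-rank step is in the spirit of Frieze and Kannan (1999). Our lower bound combines the circle of equilibria in the mean-field XY model with the frequency multiplication in Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban and Overton, 2012).

## 3 Preliminaries

### 3.1 $m$-Player Contextual Bandits

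A context $x$ is drawn from a distribution $\rho$ on a finite set $\mathcal X$. There are $m\ge2$ players. Player $i$ has a finite action set $\mathcal A_i$, a mean reward $r_i(x,\boldsymbol a)\in[0,1]$, and a reference policy $\pi_i^{\rm ref}$ of full support. Joint policies are products in each context. A policy in place of an action denotes averaging, and $\operatorname{osc}f=\max f-\min f$.

### 3.2 KL-Regularized Objectives

The regularized value and the Nash gap are

$$V_i^\pi(x)=r_i(x,\pi)-\eta^{-1}\mathrm{KL}\big(\pi_i(\cdot|x)\,\|\,\pi_i^{\rm ref}(\cdot|x)\big),\qquad \mathrm{Gap}(\pi)=\sum_{i=1}^m\mathbb E_{x\sim\rho}\Big[\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}(x)-V_i^\pi(x)\Big].$$

### 3.3 The $\alpha$-Potential Structure

Let $\alpha(x)$ be the least number for which some function $\phi(x,\cdot)$ satisfies

$$\operatorname{osc}_{a_i}\big(r_i(x,a_i,\boldsymbol a_{-i})-\phi(x,a_i,\boldsymbol a_{-i})\big)\le\alpha(x)\quad\text{for all }i,\ \boldsymbol a_{-i}.$$

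Taking $\phi=0$ shows that $\alpha(x)\le1$. Put $\bar\alpha^2=\mathbb E_\rho[\alpha(x)^2]$. The game is an *exact potential game* if $\bar\alpha=0$.

The proofs of Chen and Zhang use the context-wise condition $\alpha(x)\le\alpha$, which gives $\bar\alpha^2\le\alpha^2$. Their formal definition averages over contexts, and it implies $\bar\alpha^2\le m\alpha$ (Appendix A.6).

### 3.4 Offline Learning Model

The data are $n$ i.i.d. samples with $(x,\boldsymbol a)\sim\mu$ and observed rewards in $[0,1]$. Each $r_i$ belongs to a finite class $\mathcal Q_i$ of $[0,1]$-valued functions, and $|\mathcal Q|=\max_i|\mathcal Q_i|$. We use the coverage condition of Chen and Zhang, and their constant $C_{\rm shift}=e^{\eta(m-1)}$.

**Assumption 3.1 (Reference-anchored coverage).** For every player $i$ and policy $\pi_i$,
$$\rho(x)\,\pi_i(a_i|x)\,\pi_{-i}^{\rm ref}(\boldsymbol a_{-i}|x)\le C_{\rm uni}\,\mu(x,\boldsymbol a)\quad\text{for all }x,\boldsymbol a.$$

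## 4 Mirror Descent with Context-Wise Selection

### 4.1 The Algorithm

**Algorithm 1.** The inputs are the data, a step size $\gamma$ and a horizon $T$. Put $\beta=\gamma/(\eta+\gamma)$.

1. Fit $\hat Q_i\in\mathcal Q_i$ by least squares, and set $g_i^{(1)}=0$.
2. For $t=1,\dots,T$, in each context and for each player, set
$$\pi_i^{(t)}\propto\pi_i^{\rm ref}e^{\eta g_i^{(t)}},\qquad u_i^{(t)}=\hat Q_i(x,\cdot,\pi_{-i}^{(t)})-g_i^{(t)},\qquad g_i^{(t+1)}=g_i^{(t)}+\beta u_i^{(t)}.$$
3. Let $t(x)\le T$ minimize $R_t(x)=\max_i\operatorname{osc}u_i^{(t)}(x,\cdot)$. Output $\tilde\pi(\cdot|x)=\pi^{(t(x))}(\cdot|x)$.

Steps 1 and 2 are OPMD written in logits. Only the output rule is new. Since $\beta\eta\operatorname{osc}u_i^{(t)}=\operatorname{osc}\log(\pi_i^{(t+1)}/\pi_i^{(t)})$, the rule can be evaluated from the policies that the players already exchange.

### 4.2 Statistical Guarantees

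**Theorem 4.1.** *Let $\eta\ge1$, $0<\gamma\le1/(2\sqrt m)$ and $T\ge3$. Under Assumption 3.1, with probability at least $1-\delta$,*

$$\mathrm{Gap}(\tilde\pi)\le\underbrace{\frac{C_{\eta,m}(\log T)^{130\eta^2m}}{(\gamma T)^2}}_{\text{optimization}}+\underbrace{10m^2\eta^3\bar\alpha^2}_{\text{bias}}+\underbrace{\frac{1200\,m^2\eta^3C_{\rm shift}C_{\rm uni}\log(2m|\mathcal Q|/\delta)}{n}}_{\text{statistical}},$$

*where $C_{\eta,m}$ depends only on $\eta$ and $m$. If $\hat Q_i=r_i$ for all $i$, the last term and the coverage assumption can be dropped.*

For fixed $\eta,m,\gamma$, the optimization term is $\mathcal O(1/n)$ at $T=\lceil\sqrt n(\log n)^{65\eta^2m}\rceil$. Our statistical term is larger than that of Chen and Zhang by a factor $\mathcal O(m\eta^2)$, and we have not optimized the bias term. On the other hand, their Lemma B.1 assumes that the *estimated* game is $\alpha$-potential, which separate regressions do not guarantee. We make no such assumption.

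### 4.3 Proof Sketch of Theorem 4.1

**Ascent.** While the residual $R_t$ exceeds the level set by bias and estimation error, a corrected potential increases by order $R_t^2$ per step. Since the potential is bounded, at most $\mathcal O(\varepsilon^{-2})$ steps have residual about $\varepsilon$.

**Few Near-Critical Values.** Such steps can occur only at values that the potential takes at $\varepsilon$-critical points. These values occupy a set of measure at most $\varepsilon(\log\frac1\varepsilon)^{\mathcal O(\eta^2m)}$ for small $\varepsilon$ (Proposition A.3). The number of such steps is therefore $\widetilde{\mathcal O}(\varepsilon^{-1})$.

**Conclusion.** Summing over dyadic $\varepsilon$ gives $\min_tR_t=\widetilde{\mathcal O}(1/T)$, up to bias and estimation error. The gap is at most quadratic in the residual.

## 5 Lower Bounds

### 5.1 Optimality of the Rate

A *schedule* is any sequence $\beta_1,\beta_2,\ldots\in(0,1]$ used in place of $\beta$ and shared by all players and contexts. This includes every step size $\gamma>0$, as well as exact regularized best responses. In this section the rewards are known, so $\hat Q_i=r_i$.

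**Theorem 5.1.** *Let $\eta\ge17$, $m\ge2$ and $T\ge T_0(\eta,m)$. There are an exact potential game with one context and $(\log T)^{\mathcal O(\eta^2m)}$ actions per player, and a reference policy, such that for every schedule*

$$\min_{t\le T}\mathrm{Gap}(\pi^{(t)})\ge\frac{(\log T)^{\eta^2m/1300}}{T^2}.$$

*With $\mu=\pi^{\rm ref}$, Assumption 3.1 holds with $C_{\rm uni}=(\log T)^{\mathcal O(\eta^2m)}$.*

Taking $\mathcal Q_i=\{r_i\}$ makes this an offline instance for every $n$. Its coverage coefficient is only polylogarithmic, so $n^{1/2-c}$ iterations, with $c>0$ fixed, cannot guarantee a gap of $\widetilde{\mathcal O}(C_{\rm uni}/n)$. Together with Theorem 4.1 we obtain the exact order of the rate.

**Corollary 5.2.** *Let $\eta\ge17$, $m\ge2$ and $\gamma=1/(2\sqrt m)$. Let $W(T)$ be the supremum of $\min_{t\le T}\mathrm{Gap}(\pi^{(t)})$ over all finite one-context exact potential games and all reference policies. For $T\ge T_1(\eta,m)$,*

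$$(\log T)^{\eta^2m/1300}\le T^2\,W(T)\le(\log T)^{131\eta^2m}.$$

The next result shows that the output rule of OPMD has to be changed.

**Theorem 5.3.** *Let $\eta\ge6$ and $T\ge1$. There is an identical-interest game with two players, two actions each, $T$ contexts and $C_{\rm uni}\le4$, such that $\mathrm{Gap}(\pi^{(t)})\ge1/(60\eta T)$ for every schedule and every $t\le T$.*

A common index thus needs $\Omega(n)$ iterations to guarantee a gap of $\mathcal O(1/n)$.

### 5.2 Proof Sketch of Theorem 5.1

**A Torus of Equilibria.** Each player chooses $k\asymp\eta^2$ angles and is rewarded for aligning them with those of a partner. The reward is a bounded nonlinear function of the total alignment, which lets it sustain all $k$ preferred directions at once. The resulting equilibria form a torus of dimension $L+1\asymp\eta^2m$.

**Gears.** Weak additional terms force each direction to turn $D\approx\log T/\log\log T$ times as fast as the previous one. A small reward of size $\sigma$ pushes the first direction.

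**Slow Motion.** Turning the first direction by a constant angle requires a path of length about $D^L$. With only $\mathcal O(\sigma)$ potential to gain, this takes about $D^{2L}/\sigma$ steps. Throughout this time the gap is at least of order $(\sigma/D^L)^2$. We choose $\sigma\asymp D^{2L}/T$.

## 6 Conclusion

At fixed $\eta\ge17$ and $m$, OPMD needs $n^{1/2+o(1)}$ iterations in the worst case to reach the fast statistical rate in exact potential games, and this many suffice if each context selects its own iterate. The remaining logarithmic factor has exponent $\Theta(\eta^2m)$. We leave open the sharp constant in that exponent, the true size of $C_{\eta,m}$, and the extension to Markov games.

## Appendix A: Proofs

Sections A.1–A.3 prove Theorem 4.1, Section A.4 proves Theorem 5.1, and Section A.5 proves Theorem 5.3. Throughout, $C$ denotes a constant that depends only on $\eta$ and $m$ and may change from line to line.

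**Notation.** Fix a context, omit it, and write $\nu_i=\pi_i^{\rm ref}$. Call $\pi$ *Gibbs* if $\pi_i\propto\nu_ie^{\eta g_i}$ with $0\le g_i\le1$. Every iterate is Gibbs, and a Gibbs policy satisfies $\pi_i/\nu_i\in[e^{-\eta},e^\eta]$.

The potential $\phi$ has oscillation at most $2$ in each coordinate, so after subtracting a constant we have $|\phi|\le m$. Subtracting instead a function of $\boldsymbol a_{-i}$ gives a function $\phi_i$ with $|\phi_i|\le1$. Define

$$F(\pi)=\phi(\pi)-\eta^{-1}\sum_i\mathrm{KL}(\pi_i\|\nu_i),\qquad v_i=\phi_i(\cdot,\pi_{-i})-g_i.$$

For $w_i=r_i(\cdot,\pi_{-i})-g_i$, the Gibbs variational formula and Hoeffding's lemma give

$$\max_{\pi_i'}V_i^{\pi_i',\pi_{-i}}-V_i^\pi=\eta^{-1}\log\mathbb E_{\pi_i}e^{\eta(w_i-\mathbb E_{\pi_i}w_i)}\le\frac\eta8(\operatorname{osc}w_i)^2.\tag{1}$$

### A.1 Ascent of a Corrected Potential

Let $\mathcal Z_i=\hat Q_i-r_i$, and set

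$$z_i^2=C_{\rm shift}\max_{a_i}\mathbb E_{\nu_{-i}}\big[\mathcal Z_i(a_i,\cdot)^2\big],\qquad\omega^2=\sum_i\big(\alpha(x)+2z_i\big)^2.$$

For Gibbs $\pi$, Jensen's inequality gives $|\mathcal Z_i(a_i,\pi_{-i})|\le z_i$. Hence $\sum_i\operatorname{osc}(u_i^{(t)}-v_i^{(t)})^2\le\omega^2$ for all $t$.

**Lemma A.1.** *Let $\Psi_t=F(\pi^{(t)})-R_t^2/(4(\eta+\gamma))$. If $R_t\ge4\eta\omega$, then $\Psi_{t+1}-\Psi_t\ge\gamma R_t^2/(32\eta^2)$.*

*Proof.* Write $\pi,\pi^+$ for consecutive iterates and $\Delta_i=\pi_i^+-\pi_i$. Put

$$S=\sum_i\big[\mathrm{KL}(\pi_i^+\|\pi_i)+\mathrm{KL}(\pi_i\|\pi_i^+)\big]=\beta\eta\sum_i\langle u_i,\Delta_i\rangle.$$

Pinsker's inequality gives $\sum_i\|\Delta_i\|_1^2\le S$. It also gives $\|\pi_I^+-\pi_I\|_1^2\le S$ for the joint policy of any set $I$ of players. Changing one player at a time,

$$\phi(\pi^+)-\phi(\pi)=\sum_i\langle\phi_i(\cdot,\pi^+_{<i},\pi_{>i}),\Delta_i\rangle\ge\sum_i\langle\phi_i(\cdot,\pi_{-i}),\Delta_i\rangle-\sqrt m\,S.$$

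Moreover, $\mathrm{KL}(\pi_i^+\|\nu_i)-\mathrm{KL}(\pi_i\|\nu_i)=\eta\langle g_i,\Delta_i\rangle+\mathrm{KL}(\pi_i^+\|\pi_i)$. Using $1/(\beta\eta)=1/\gamma+1/\eta$ and $\sqrt m\le1/(2\gamma)$, we obtain

$$F(\pi^+)-F(\pi)\ge\sum_i\langle v_i,\Delta_i\rangle-\frac S\eta-\sqrt m\,S\ge\frac S{2\gamma}-\frac{\omega\sqrt S}2\ge\frac S{4\gamma}-\frac{\gamma\omega^2}4.$$

Next, $u_i^+=(1-\beta)u_i+\hat Q_i(\cdot,\pi^+_{-i})-\hat Q_i(\cdot,\pi_{-i})$, so $R_{t+1}\le(1-\beta)R_t+\sqrt S$. By convexity, $R_{t+1}^2\le(1-\beta)R_t^2+S/\beta$. When the two estimates are combined, the terms in $S$ cancel:

$$\Psi_{t+1}-\Psi_t\ge\frac\gamma4\Big(\frac{R_t^2}{(\eta+\gamma)^2}-\omega^2\Big).$$

The claim follows from $\eta+\gamma\le2\eta$ and $\omega\le R_t/(4\eta)$. ∎

### A.2 Near-Critical Values of the Regularized Potential

**Lemma A.2.** *Let $p$ be a real polynomial of degree at most $d\ge1$ in $N$ variables. The set $p(\{|y|\le1,\ |\nabla p(y)|\le\varepsilon\})$ has Lebesgue measure at most $12N(2d)^N\varepsilon$.*

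*Proof.* By scaling, take $\varepsilon=1$. Let $q(y)=|\nabla p(y)|^2+|y|^2+\langle b,y\rangle$. By Sard's theorem we can choose $|b|\le1$ so that $0$ is a regular value of $\Theta(y,\lambda)=\nabla q(y)-\lambda\nabla p(y)$. Then $\Theta^{-1}(0)$ is a smooth curve in $\mathbb R^{N+1}$. Let $\Gamma$ be the part of it where $|y|\le3$ and $|\nabla p|\le2$.

Let $t$ belong to the set in the statement and be a regular value of $p$. This excludes only a null set. The coercive function $q$ has a minimum on $\{p=t\}$, of value at most $3$. At the minimizer, $|y|\le3$ and $|\nabla p|\le2$, and the Lagrange condition gives $t\in p(\Gamma)$. The measure is therefore at most

$$\int_\Gamma|dp|\le2\sum_{j=1}^N\int_\Gamma|dy_j|=2\sum_{j=1}^N\int_{-3}^3\#\big(\Gamma\cap\{y_j=c\}\big)\,dc.$$

For almost every $c$, the points counted are nonsingular solutions of the square system $\Theta=0$, $y_j=c$. By Bézout's theorem there are at most $(2d)^N$ of them. ∎

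Let $\mathcal S_\varepsilon$ be the set of Gibbs policies with $\max_i\operatorname{osc}v_i\le\varepsilon$.

**Proposition A.3 (Sard theorem uniform in the action sets).** *For $\eta\ge1$ and $0<\varepsilon\le8$, the $\varepsilon$-neighborhood of $F(\mathcal S_\varepsilon)$ has measure at most $C\varepsilon\,(\log(e+1/\varepsilon))^{65\eta^2m}$.*

*Proof.* Since $|F|\le2m$ on Gibbs policies, we may assume that $\varepsilon$ is below any threshold depending only on $\eta$ and $m$.

*Step 1: Boundedly many cells.* We claim that for each $r>0$ and all $\varepsilon\le\varepsilon_0(\eta,m,r)$, the set $\mathcal S_\varepsilon$ splits into at most $N_0(\eta,m,r)$ cells, within each of which any two policies satisfy

$$\sum_i\|\pi_i'/\pi_i-1\|^2_{L^2(\pi_i)}\le r^2.\tag{2}$$

The operator $L^2(\nu_{-i})\to L^2(\nu_i)$ with kernel $\phi_i$ has Hilbert–Schmidt norm at most $1$. For any $s>0$ it is thus within $s$, in operator norm, of an operator of rank at most $s^{-2}$. The function $\phi_i(\cdot,\pi_{-i})$ is the image of the density $\pi_{-i}/\nu_{-i}$, whose norm is at most $e^{\eta m}$. So these functions can be covered by $L^2(\nu_i)$-balls of any given radius, using a number of balls that depends only on that radius, $\eta$ and $m$.

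On $\mathcal S_\varepsilon$, the logit $g_i$ equals $\phi_i(\cdot,\pi_{-i})$ up to a constant and a uniform error $\varepsilon$. Finally, let $f$ be $\eta(g_i'-g_i)$ centered under $\pi_i$. Then $|f|\le2\eta$ and $\mathbb E_{\pi_i}e^f\ge1$, so

$$\|\pi_i'/\pi_i-1\|_{L^2(\pi_i)}\le e^{2\eta}\,\mathrm{sd}_{\pi_i}(f)\le C\,\mathrm{sd}_{\nu_i}(g_i'-g_i).$$

This proves the claim. The radius $r$ is fixed in Step 4.

*Step 2: Analytic coordinates.* Fix a cell and a member $\pi^0$. Let $H=\bigoplus_iL^2_0(\pi_i^0)$ be the sum of the spaces of mean-zero functions. For $h$ in the complexification of $H$, put $\pi_i^h=(1+h_i)\pi_i^0$ and

$$f_i(h)=\eta\big[\phi_i(\cdot,\pi^h_{-i})-\phi_i(\cdot,\pi^0_{-i})\big].$$

This is a polynomial in $h$. On the ball $\|h\|\le r_0:=1/(8\eta\sqrt m)$ it satisfies $\|f_i(h)\|_\infty\le\eta(e^{\sqrt m\|h\|}-1)\le1/4$.

Let $\pi_i^\dagger\propto\nu_ie^{\eta\phi_i(\cdot,\pi^0_{-i})}$ and $d_i=\pi_i^\dagger/\pi_i^0$. Then $d_i\le e^{\eta\varepsilon}\le2$. Define

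$$B_i(h)=\frac{d_i\,e^{f_i(h)}}{\mathbb E_{\pi_i^\dagger}e^{f_i(h)}}-1,\qquad G(h)=\phi(\pi^h)+\sum_i\Big[\eta^{-1}\log\mathbb E_{\nu_i}e^{\eta\phi_i(\cdot,\pi^h_{-i})}-\phi_i(\pi^h)\Big].$$

Since $|\mathbb E_{\pi_i^\dagger}e^{f_i(h)}-1|<1/3$, both $B=(B_i)_i$ and $G$ are holomorphic and bounded by $C$ on this ball. Cauchy's estimates, which do not depend on the dimension, bound their first two derivatives by $C$ on the ball of radius $r_0/2$.

For a policy $\pi^h$, the measure $(1+B_i(h))\pi_i^0$ is the regularized best response in the game with common reward $\phi$. The difference $G(h)-F(\pi^h)$ is the Nash gap in that game. Direct differentiation gives

$$DG(h)[\dot h]=\eta^{-1}\sum_i\big\langle Df_i(h)[\dot h],\,B_i(h)-h_i\big\rangle_{L^2(\pi_i^0)}.$$

Together with (1), this shows that for $\pi^h\in\mathcal S_\varepsilon$ with $\|h\|\le r_0/2$,

$$\|B(h)-h\|+|G(h)-F(\pi^h)|+\|DG(h)\|\le C\varepsilon.\tag{3}$$

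*Step 3: Few large singular values.* For $e\in H$ put

$$X_e(a_i)=Df_i(0)[e](a_i)=\eta\sum_{j\ne i}\mathbb E_{\pi^0_{-i}}\big[\phi_i(a_i,\boldsymbol a_{-i})\,e_j(a_j)\big].$$

Then $DB_i(0)[e]=d_i(X_e-\mathbb E_{\pi_i^\dagger}X_e)$, whose squared norm is at most $4\,\mathbb E_{\pi_i^0}X_e^2$.

Let $e$ run over an orthonormal basis of $H$ adapted to the direct sum. By independence, the basis functions of the players $j\ne i$ are orthonormal in $L^2(\pi^0_{-i})$. Bessel's inequality gives $\sum_eX_e(a_i)^2\le\eta^2$. Hence

$$\|DB(0)\|_{\rm HS}^2\le4\eta^2m.$$

So at most $64\eta^2m$ singular values exceed $1/4$. Let $\Pi$ be the orthogonal projection onto the corresponding left singular vectors. There is a radius $r_1=r_1(\eta,m)\le r_0/2$ such that $\|(I-\Pi)DB(h)\|\le1/2$ for all complex $\|h\|\le r_1$.

*Step 4: Lyapunov–Schmidt reduction.* Take $r=r_1/32$ in Step 1. By (3), we may assume $\|B(0)\|\le r_1/8$. For complex $y$ in the range of $\Pi$ with $\|y\|\le r_1/4$, the map

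$$w\mapsto(I-\Pi)B(y+w)$$

is a $\frac12$-contraction of the ball $\|w\|\le r_1/2$ in $\ker\Pi$. Its fixed point $w(y)$ is a uniform limit of holomorphic maps, so it is holomorphic. It is real for real $y$. The function $\psi(y)=G(y+w(y))$ is thus holomorphic and bounded by $C$ for $\|y\|<8r$.

Let $\pi^h$ belong to the cell and put $y=\Pi h$. By (2), $\|y\|\le r$. The contraction property gives $\|(I-\Pi)h-w(y)\|\le2\|B(h)-h\|\le C\varepsilon$. By (3) and Cauchy's estimates,

$$|\psi(y)-F(\pi^h)|+\|\nabla\psi(y)\|\le C\varepsilon.$$

*Step 5: Polynomial approximation.* The Taylor polynomial $p$ of $\psi$ of some degree $d\le C\log(e+1/\varepsilon)$ approximates $\psi$ and $\nabla\psi$ to within $\varepsilon$ on $\|y\|\le r$. Put $\tilde p(y,z)=p(y)+C\varepsilon z$. For a suitable $C$, every number within $\varepsilon$ of a value of $F$ on the cell equals $\tilde p(y,z)$ at a point with

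$$\|y\|\le r,\qquad|z|\le1,\qquad|\nabla\tilde p(y,z)|\le2C\varepsilon.$$

After rescaling, apply Lemma A.2 in at most $64\eta^2m+1\le65\eta^2m$ variables. Summing over the cells completes the proof. ∎

### A.3 Closing the Upper Bound

Let $R_*=\min_{t\le T}R_t$, and suppose that $R_*>\max\{4\eta\omega,1/T\}$. By Lemma A.1, $\Psi_t$ increases for $t\le T$. Note also that $R_t\le2$.

Fix $\varepsilon=2^jR_*\le2$ with $j\ge0$, and consider the times $t\le T$ with $\varepsilon\le R_t<2\varepsilon$. At these times $\max_i\operatorname{osc}v_i\le R_t+\omega\le4\varepsilon$, so $\pi^{(t)}\in\mathcal S_{4\varepsilon}$. The intervals

$$\big[\Psi_t,\ \Psi_t+\gamma\varepsilon^2/(32\eta^2)\big)$$

are pairwise disjoint, and each lies within $\varepsilon^2\le4\varepsilon$ of $F(\pi^{(t)})$. By Proposition A.3 there are at most $C(\gamma\varepsilon)^{-1}(\log T)^{65\eta^2m}$ such times. Summing over $j$ gives $T\le C(\gamma R_*)^{-1}(\log T)^{65\eta^2m}$. In every case, therefore,

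$$R_*\le\max\Big\{4\eta\omega,\ \frac{C(\log T)^{65\eta^2m}}{\gamma T}\Big\}.$$

At the selected iterate, $\operatorname{osc}w_i\le R_*+2z_i$. By (1), the total gap in this context is at most

$$\frac\eta4\big(mR_*^2+\omega^2\big)\le\frac{C(\log T)^{130\eta^2m}}{(\gamma T)^2}+5m\eta^3\omega^2.\tag{4}$$

It remains to average over contexts. Apply Assumption 3.1 to the deterministic policy that attains the maximum in the definition of $z_i$. This gives $\mathbb E_\rho z_i^2\le C_{\rm shift}C_{\rm uni}\mathbb E_\mu\mathcal Z_i^2$.

The standard bound for realizable least squares (Chen and Zhang, 2026, Lemma B.5), with a union bound over players, states that with probability at least $1-\delta$,

$$\mathbb E_\mu\mathcal Z_i^2\le\frac{30\log(2m|\mathcal Q|/\delta)}n\quad\text{for all }i.$$

Substituting $\mathbb E_\rho\omega^2\le2m\bar\alpha^2+8\sum_i\mathbb E_\rho z_i^2$ into the average of (4) proves Theorem 4.1. ∎

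### A.4 The Gear Construction

Put $P=\lfloor m/2\rfloor$, $k=\lfloor\eta^2/144\rfloor\ge2$ and $L=Pk-1$. We first choose a small $\tau>0$, then a small $\epsilon>0$, both depending only on $\eta$ and $m$, and then take $T$ large. Constants $C$ do not depend on $\tau$, $\epsilon$ or $T$. Set

$$s=\epsilon^3,\qquad D=\Big\lfloor\frac{\log T}{4\log\log T}\Big\rfloor,\qquad\sigma=\frac{\epsilon D^{2L}}{150\,T}.$$

We build a model with continuous angles and then restrict it to a grid. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

#### A.4.1 A Bounded Kernel with $k$ Leading Modes

On $\mathbb T^k$ let $\kappa(\theta)=\sin(t_0\sum_j\cos\theta_j)$, where $t_0=k^{-1/2}$. By the Jacobi–Anger expansion, its Fourier coefficients are

$$\hat\kappa(\xi)=\sin(\pi|\xi|_1/2)\prod_jJ_{|\xi_j|}(t_0).$$

They vanish when $|\xi|_1$ is even. The Bessel functions satisfy $|J_l(t_0)|\le(t_0/2)^l$, $J_0(t_0)\ge1-t_0^2/4$ and $J_1(t_0)\ge7t_0/16$. Thus the common coefficient at $|\xi|_1=1$ is

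$$\kappa_1=J_1(t_0)J_0(t_0)^{k-1}\ge\frac1{4\sqrt k}.$$

For $|\xi|_1\ge3$,

$$\frac{|\hat\kappa(\xi)|}{\kappa_1}\le\frac{t_0^3}{8J_0(t_0)^2J_1(t_0)}\le\frac{32}{63k}\le\frac13.\tag{5}$$

#### A.4.2 The Continuous Model

A point $y$ consists of *main angles* $a_0,\dots,a_L$ and of pairs $(b_j,c_j)\in\mathbb T^2$ for $1\le j\le L$. The main angles are divided into $P$ blocks $a^{[1]},\dots,a^{[P]}$ of size $k$. We call the blocks and the pairs *components*.

Under the base measure $\lambda$ the components are independent. Blocks are uniform, and the $j$th pair has density $1+\frac12\cos(c_j-Db_j)$ relative to the uniform distribution. Define the symmetric kernel

$$K(y,y')=\frac{1+\epsilon}{\kappa_1}\sum_{p=1}^P\kappa\big(a^{[p]}-a'^{[p]}\big)+s\big[\Lambda(y,y')+\Lambda(y',y)\big],$$

$$\Lambda(y,y')=\sum_{j=1}^L\big[\cos(b_j-a'_{j-1})+\cos(c_j-a'_j)\big].$$

Let $\|f\|_W=\sum_\xi|\hat f(\xi)|e^{|\xi|_1}$. Let $\mathcal N$ be the convex set of sums $\ell$ of real functions, one for each component, each of $W$-norm at most $\tau$. We require $(P+L)\tau\le1/20$. For $\ell\in\mathcal N$ define

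$$\pi_\ell\propto e^\ell\lambda,\qquad\zeta_j=\mathbb E_{\pi_\ell}e^{\mathrm ia_j}=|\zeta_j|e^{\mathrm i\theta_j},\qquad w_\ell=K(\cdot,\pi_\ell)+\sigma\sin a_0,$$

$$E_0(\ell)=\tfrac12K(\pi_\ell,\pi_\ell)-\mathrm{KL}(\pi_\ell\|\lambda),\qquad E(\ell)=E_0(\ell)+\sigma\operatorname{Im}\zeta_0,\qquad E^*=\sup_{\mathcal N}E_0.$$

The function $w_\ell$ is again a sum over components.

For a signed measure, $\|\cdot\|$ denotes the $L^2(\lambda)$ norm of its density. Each $\pi_\ell$ has density at most $10/9$. For probability measures with densities at most $10/9$, and for any signed measure $\Delta$,

$$\mathrm{KL}(\pi\|\pi')\ge\tfrac9{20}\|\pi-\pi'\|^2,\qquad K(\Delta,\Delta)\ge-\tfrac12\|\Delta\|^2.\tag{6}$$

The first bound is Taylor's theorem for $u\log u$. For the second, (5) shows that the Fourier multipliers of the first part of $K$ are at least $-2/5$. The remaining part is bounded by $4sL\le1/10$.

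The *gear rotation* by $\vartheta$ adds $D^j\vartheta$ to $a_j$ and $c_j$, and adds $D^{j-1}\vartheta$ to $b_j$. It preserves $\lambda$, $K$, $\mathcal N$ and $E_0$.

**Lemma A.4.** *If $\ell\in\mathcal N$ and $E_0(\ell)\ge E^*-3\sigma$, then:*

*(a) $\epsilon\le|\zeta_j|^2\le3\epsilon$ for all $j$;*

*(b) each component of $w_\ell$ has $W$-norm at most $\tau/2$;*

*(c) $\cos(\theta_j-D\theta_{j-1})>0$ for $1\le j\le L$.*

*Proof.* Let $\bar\pi$ be the law of the main angles. Split $E_0=M+M'$, where $M$ contains the $\kappa$ terms and the KL divergence of $\bar\pi$ from the uniform distribution. Then $M'\le2sL$.

*Parts (a) and (b).* Let $\pi_\zeta$ be the product of von Mises distributions with the same moments $\zeta_j$ as $\bar\pi$, and put $d=\|\bar\pi-\pi_\zeta\|$. Since $|\zeta|\le C\tau$, the density of $\pi_\zeta$ is at most $10/9$. Its log-density involves only first harmonics, so

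$$\mathrm{KL}(\bar\pi\|\mathrm{unif})=\sum_j\Big(|\zeta_j|^2+\tfrac14|\zeta_j|^4\Big)+\mathcal O(|\zeta|^6)+\mathrm{KL}(\bar\pi\|\pi_\zeta).$$

Here we used the Legendre transform of $\log I_0(r)=r^2/4-r^4/64+\mathcal O(r^6)$, where $I_l$ denotes the modified Bessel function.

The first harmonics of $\kappa$ contribute $(1+\epsilon)|\zeta|^2$ to $M$. The part of $\pi_\zeta$ at frequencies $|\xi|_1\ge3$ has norm at most $C|\zeta|^3$. By (5), the other harmonics therefore contribute at most $\frac15(d+C|\zeta|^3)^2$ in absolute value. Combining this with (6),

$$M\le\sum_j\Big(\epsilon|\zeta_j|^2-\tfrac14|\zeta_j|^4\Big)+C|\zeta|^6-\frac{d^2}{20}.\tag{7}$$

Now consider the element of $\mathcal N$ whose main angles have law $\pi_\zeta$ with all $|\zeta_j|^2=2\epsilon$, and whose pair logits vanish. The same expansion shows that $E^*\ge(L+1)\epsilon^2-C\epsilon^3$. Since $\sigma\le\epsilon^3$ for large $T$, the given $\ell$ satisfies

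$$M\ge(L+1)\epsilon^2-C\epsilon^3>0.$$

For small $\tau$ we have $C|\zeta|^6\le\frac18\sum_j|\zeta_j|^4$, so (7) forces $|\zeta|^2\le C\epsilon$. Completing the square in (7) then gives

$$\sum_j\big(|\zeta_j|^2-2\epsilon\big)^2+d^2\le C\epsilon^3.$$

This proves (a) for small $\epsilon$. It also gives $\|\bar\pi-\mathrm{unif}\|\le C\sqrt\epsilon$. Since $\hat\kappa(0)=0$ and $\|\kappa\|_W<\infty$, each component of $w_\ell$ has $W$-norm at most $C(\sqrt\epsilon+s+\sigma)$. This proves (b).

*Part (c).* Keep the main angles fixed and maximize $M'$ over the laws of the pairs. The Gibbs variational formula gives $M'\le U$, where

$$U=\sum_{j=1}^L\Big[\log I_0(s|\zeta_{j-1}|)+\log I_0(s|\zeta_j|)+\log\big(1+\tfrac12A_j\cos(\theta_j-D\theta_{j-1})\big)\Big],$$

$$A_j=\frac{I_D(s|\zeta_{j-1}|)\,I_1(s|\zeta_j|)}{I_0(s|\zeta_{j-1}|)\,I_0(s|\zeta_j|)}\le1.$$

The maximizing pair logits have $W$-norm at most $Cs\le\tau$, so they are allowed in $\mathcal N$. By (a) and $I_D(r)\ge(r/2)^D/D!$, for large $T$ we have

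$$A_j\ge e^{-2D\log D}\ge T^{-1/2}.$$

Translating the main angles changes neither $M$ nor the moduli $|\zeta_j|$, and it can make every cosine in $U$ equal to $1$. If some cosine were nonpositive, this would produce an element of $\mathcal N$ whose value exceeds $E_0(\ell)$ by at least $\log(1+A_j/2)\ge T^{-1/2}/4$. For large $T$ this is more than $3\sigma$, a contradiction. ∎

#### A.4.3 The Finite Game

Choose $\ell^{(1)}\in\mathcal N$ with $E_0(\ell^{(1)})\ge E^*-\sigma$. After a gear rotation we may assume that $\theta_0=0$. Restrict every angle to $q=\lceil4\log T\rceil$ equally spaced values. Let $\pi_\ell^q$ be the distribution on this grid whose weights are proportional to the density of $\pi_\ell$.

Form two sides of $P$ players, one side choosing $y$ and the other $y'$. On each side, player $p$ owns block $p$, and player $1$ also owns all the pairs. If $m$ is odd, add a player with one action. Each side has reference policy $\pi^q_{\ell^{(1)}}$, which is a product over its players. The potential is

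$$\phi(y,y')=\eta^{-1}\Big[K(y,y')+\sigma\sin a_0+\sigma\sin a_0'-\ell^{(1)}(y)-\ell^{(1)}(y')\Big].$$

Each player's reward is $1/2$ plus the summands of $\phi$ that involve that player's components. This is an exact potential game.

A player's $\kappa$ term is at most $4.8\sqrt k/\eta\le0.4$ in absolute value. The other terms total at most $1/\eta<0.1$. So all rewards lie in $[0,1]$. Each player has at most $q^{k+2L}$ actions, and each action has reference probability at least $q^{-(k+2L)}/C$. This gives the stated bounds on the action sets and on $C_{\rm uni}$.

By symmetry, both sides have the same iterate at all times. It equals $\pi^q_{\ell^{(t)}}$, where

$$\ell^{(t+1)}=(1-\beta_t)\ell^{(t)}+\beta_t\big(w_{\ell^{(t)}}+e_t\big),\qquad e_t=K(\cdot,\pi^q_{\ell^{(t)}})-K(\cdot,\pi_{\ell^{(t)}}).\tag{8}$$

The functions in (8) are defined on the whole torus.

To bound $e_t$, recall that a periodic holomorphic function bounded by $B$ on the strip $\max_j|\operatorname{Im}y_j|\le1$ has Fourier coefficients at most $Be^{-|\xi|_1}$. Its grid average thus differs from its integral by at most $CBe^{-q}$. On this strip, every $\ell\in\mathcal N$ is bounded by $1/20$, and the density of $\lambda$ is bounded by $Ce^{LD}$. So for every holomorphic $f$ bounded by $C$ on the strip,

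$$\big|\mathbb E_{\pi^q_\ell}f-\mathbb E_{\pi_\ell}f\big|\le Ce^{LD-q}=o(T^{-3}).\tag{9}$$

Apply (9) to the summands of $K(y,\cdot)$, with $y$ in the strip of width $2$. It follows that, whenever $\ell^{(t)}\in\mathcal N$, the $W$-norms of the components of $e_t$ sum to at most $T^{-3}$.

#### A.4.4 The Trajectory Is Slow

Write $\pi_t=\pi_{\ell^{(t)}}$ and $\Delta_t=\pi_{t+1}-\pi_t$. Suppose that $\ell^{(t)},\ell^{(t+1)}\in\mathcal N$. Expanding $E$ and using (8), $\beta_t\le1$ and (6),

$$\begin{aligned}E(\ell^{(t+1)})-E(\ell^{(t)})&=\langle w_{\ell^{(t)}}-\ell^{(t)},\Delta_t\rangle-\mathrm{KL}(\pi_{t+1}\|\pi_t)+\tfrac12K(\Delta_t,\Delta_t)\\&\ge\mathrm{KL}(\pi_t\|\pi_{t+1})+\tfrac12K(\Delta_t,\Delta_t)-2T^{-3}\\&\ge\tfrac15\|\Delta_t\|^2-2T^{-3}.\end{aligned}\tag{10}$$

We claim that $\ell^{(t)}\in\mathcal N$ and $E_0(\ell^{(t)})\ge E^*-3\sigma$ for all $t\le T$. This holds at $t=1$, where $E(\ell^{(1)})\ge E^*-\sigma$. If it holds up to time $t$, then Lemma A.4(b) and convexity give $\ell^{(t+1)}\in\mathcal N$. Summing (10) and using $2T^{-2}\le\sigma$ gives $E(\ell^{(t+1)})\ge E^*-2\sigma$, which completes the induction.

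Since $E\le E^*+\sigma$ on $\mathcal N$, summing (10) also gives

$$\sum_{t<T}\|\Delta_t\|^2\le15\sigma.\tag{11}$$

By Lemma A.4(a), we can lift the phases to $\mathbb R$, starting from $\theta_0^{(1)}=0$, so that

$$|\theta_j^{(t+1)}-\theta_j^{(t)}|\le\frac{\pi}{2\sqrt\epsilon}\|\Delta_t\|.$$

By (11) these increments are $o(1/D)$. By Lemma A.4(c), each $\theta_j-D\theta_{j-1}$ then stays in a single interval of length $\pi$. Consequently,

$$\big|\theta_L^{(t)}-\theta_L^{(1)}-D^L\theta_0^{(t)}\big|\le\pi\sum_{j=1}^LD^{L-j}\le2\pi D^{L-1}.$$

On the other hand, Cauchy–Schwarz, (11) and the choice of $\sigma$ give

$$|\theta_L^{(t)}-\theta_L^{(1)}|\le\frac\pi2\sqrt{\frac{15T\sigma}\epsilon}\le\frac{D^L}2.$$

For large $T$ we conclude that $|\theta_0^{(t)}|\le1$. Hence

$$\operatorname{Re}\zeta_0^{(t)}\ge\sqrt\epsilon/2\quad\text{for all }t\le T.\tag{12}$$

#### A.4.5 Closing the Lower Bound

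Fix $t\le T$ and write $\ell=\ell^{(t)}$. Push $\pi_\ell$ forward by the gear rotation and differentiate $E$ at $\vartheta=0$. Since $E_0$ is invariant, the derivative is $\sigma\operatorname{Re}\zeta_0$.

The derivative also equals $\mathrm{Cov}_{\pi_\ell}(w_\ell-\ell,\dot\ell)$, where $\dot\ell$ is the derivative of the rotated logit. The $W$-norm bound gives $\|\dot\ell\|_\infty\le D^L$. By (12) and Cauchy–Schwarz,

$$\mathrm{Var}_{\pi_\ell}(w_\ell-\ell)\ge\frac{\epsilon\sigma^2}{4D^{2L}}=\frac{\epsilon^3D^{2L}}{300^2\,T^2}.\tag{13}$$

If $X$ has mean zero and $|X|\le1$, then $\log\mathbb Ee^X\ge\log(1+\mathbb EX^2/3)\ge\mathbb EX^2/4$. Apply this to the identity in (1), for each player on both sides. Variances add over independent components, so

$$\mathrm{Gap}(\pi^{(t)})\ge\frac1{2\eta}\mathrm{Var}_{\pi^q_\ell}(w_\ell+e_t-\ell).$$

By (9) and the bound on $e_t$, this variance differs from the one in (13) by $\mathcal O(T^{-3})$. The gap is therefore at least $c(\eta,m)\,D^{2L}/T^2$ for some $c(\eta,m)>0$.

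Finally, $2L\ge Pk\ge\eta^2m/648$, and $D\ge(\log T)^{3/4}$ for large $T$. Hence $c(\eta,m)D^{2L}\ge(\log T)^{Pk/2}\ge(\log T)^{\eta^2m/1300}$ for large $T$. This proves Theorem 5.1. ∎

### A.5 A Common Index

Let $x$ be uniform on $\{1,\dots,T\}$, and let the actions be $\pm1$. Define

$$\pi_i^{\rm ref}(a|x)\propto e^{2^{-x}a},\qquad r_1=r_2=\frac12+\frac{2a_1a_2-2^{-x}(a_1+a_2)}\eta.$$

The rewards lie in $[0,1]$ because $\eta\ge6$. Taking $\mu=\rho\times\pi^{\rm ref}$ gives $C_{\rm uni}\le1+e<4$.

Both players' iterates are proportional to $e^{z_t(x)a}$, where

$$z_1(x)=2^{-x},\qquad z_{t+1}=(1-\beta_t)z_t+2\beta_t\tanh z_t.$$

Each update map is increasing and concave on $[0,\infty)$ and fixes $0$. It at most doubles its argument, and it maps $[1/2,\infty)$ into itself. Therefore, for $t\le T$,

$$z_t(1)\ge\tfrac12,\qquad z_t(T)\le\tfrac12,\qquad z_t(x)\le2z_t(x+1).$$

It follows that some context has $z_t(x)\in[1/2,1]$.

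In that context put $y=\tanh z_t(x)\in[0.46,0.762]$. A player's mean action is $y$, while the regularized best response has mean action $\tanh2y$. The function $\tanh2y-y$ is concave and exceeds $0.14$ at both endpoints of this interval.

Each player's gap is $\eta^{-1}$ times the KL divergence from its policy to its best response. By Pinsker's inequality, the two gaps sum to at least $0.14^2/\eta\ge1/(60\eta)$. The context has probability $1/T$, which proves Theorem 5.3. ∎

### A.6 The Two Definitions of $\alpha$

Chen and Zhang require a function $\Phi$ of the whole policy whose change under any unilateral deviation is within $\alpha$ of the change in the deviator's expected regularized value. We show that this implies $\mathbb E_\rho\alpha(x)\le m\alpha$. Since $\alpha(x)\le1$, it follows that $\bar\alpha^2\le m\alpha$.

The inequalities defining $\alpha(x)$ form a system of difference constraints. Hence $\alpha(x)$ is the largest mean gain of the deviating players along a cycle of pure unilateral deviations. Choose such a cycle in each context, and let $N$ be a common multiple of their lengths.

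Run $N$ rounds, advancing every cycle by one move per round. Within a round, call the $m$ players in turn. Each called player makes its moves in all the contexts where that round's move belongs to it.

This is a closed walk of $mN$ unilateral policy deviations, with total gain $N\,\mathbb E_\rho\alpha(x)$. The KL terms and the changes in $\Phi$ both telescope to zero, so the total gain is at most $mN\alpha$. ∎
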